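\documentclass{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pex}{p_{\mathrm{ex}}}
\newcommand{\nex}{n_{\mathrm{ex}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}
\newtheorem*{unequalagain}{Theorem~\ref{thm:unequal}}

\title{One Binomial Draw Suffices: A Short Proof of the Expert Core Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd in which most workers guess can still be useful if its experts can be identified.
For this purpose, Kawase, Kuroki, and Miyauchi defined the \emph{expert core}, a set of workers determined by how often their answers coincide.
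Their main theorem says that, given enough questions, the core consists only of experts with high probability.
In this note, we give a short first-moment proof of that theorem, with the same hypotheses and constants.
We compare all agreement counts with one auxiliary binomial random variable, and a single estimate then covers every pair of workers.
The proof uses only Markov's inequality and elementary bounds on products and exponentials.
It also applies to experts of unequal accuracy.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In crowdsourcing, a requester often gives the same multiple-choice questions to many workers and infers the truth from their answers.
When the questions call for specialized knowledge, a few \emph{experts} may be mixed with many \emph{non-experts} who merely guess~\cite{LBK2017}.
The requester would like to tell the two groups apart, but has no answer key.

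Agreement between workers can take the place of the key.
For example, suppose that each question has five candidate answers and that experts are right with probability $0.8$.
In the model below, two experts then agree with probability $0.65$, whereas a non-expert agrees with any other worker with probability $0.2$.
Kawase et al.~\cite{KKM2019} accordingly scored each pair of workers by a binomial tail probability, which measures how surprising its agreement is, and defined the \emph{expert core} in terms of these scores.
Their main guarantee~\cite[Theorem~2]{KKM2019} gives an explicit number of questions beyond which the core is free of non-experts with probability at least $1-\epsilon$.

The analysis has to deal with two layers of randomness.
Each score is itself a probability, and its threshold and binomial parameter are both computed from the same random answers.
The original proof treats the layers separately.
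It chooses a tolerance and defines three kinds of good events: one for the parameter, one for pairs of experts, and one for the other pairs.
Three applications of Hoeffding's inequality show that these events are likely.
Two further applications turn the events into bounds on logarithmic edge weights, after which weighted degrees are compared in the sets visited by a peeling algorithm.

\subsection{Our Contribution}
We show that the two layers can be treated together. The results are as follows:
\begin{enumerate}
\item We give a short, self-contained proof of the theorem of Kawase et al.\ at full strength;
\item We observe that this proof allows each expert to have her own accuracy.
\end{enumerate}

\paragraph{First result.}
If the core contains a non-expert, then a certain sum of binomial tails is at least $1$.
We bound the \emph{expectation} of that sum.
The expectation of a random tail is just the probability that an auxiliary binomial variable falls on a given side of an agreement count, and one exponential moment bounds this probability for either side.
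This proves Theorem~\ref{thm:main} without good events, a tolerance, edge weights, or the peeling algorithm.
In particular, we do not need a separate concentration bound for the estimated parameter or for any agreement count.

\paragraph{Second result.}
The proof compares the core with only one pair of experts.
By taking the two most accurate ones, we obtain the guarantee for experts of unequal accuracy (Theorem~\ref{thm:unequal}).
This is one of the extensions of the model suggested in~\cite[Section~6]{KKM2019}.

\subsection{Related Work}
The worker model is a special case of that of Dawid and Skene~\cite{DS1979}.
Agreement between workers has been analyzed in several related settings.
For example, Bonald and Combes~\cite{BC2017} used correlations to estimate reliabilities, and Kim et al.~\cite{KLC2021} clustered workers by the similarity of their responses.
Those results concern other estimators; the only earlier proof of Theorem~\ref{thm:main} known to us is that of Kawase et al.~\cite{KKM2019}.
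We retain two ideas from their proof: one pair of experts can be weighed against all pairs at a non-expert, and the expected average agreement is separated from both individual agreement probabilities.

Our probabilistic tools are classical.
The auxiliary variable is a parametric bootstrap replicate~\cite{Efron1979}.
Reading a tail score as a conditional probability about a replicate, and then averaging over the data, is familiar from the study of posterior predictive $p$-values~\cite{Meng1994,RL2014}.
The exponential moment estimate is the usual Chernoff argument~\cite{Chernoff1952}, applied conditionally as in the martingale inequalities of Hoeffding~\cite{Hoeffding1963} and Azuma~\cite{Azuma1967}.
What we add is the first-moment reduction~\eqref{eq:first}, after which one such estimate proves the theorem.

\section{Model}\label{sec:model}
We work in the setting of~\cite{KKM2019}.
Let $\cW$ be a set of $n$ workers and $\cQ$ a set of $m\ge1$ questions.
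Each question has $s\ge2$ candidate answers, exactly one of which is correct.
We write $l_{wq}$ for the answer of worker $w$ to question $q$; the entries of $\cL=(l_{wq})_{w\in\cW,\,q\in\cQ}$ are mutually independent.
The experts form a set $\cE\subseteq\cW$ of size $\nex$.
An expert is right with probability $\pex>1/s$, and her $s-1$ wrong answers are equally likely.
The answer of a non-expert is uniform over all $s$ candidates.

For distinct workers $u$ and $v$, let $\mu(u,v)=\Pr[l_{uq}=l_{vq}]$, which does not depend on $q$.
Let $\cP$ be the set of unordered pairs of workers that contain at least one non-expert.
Then $\mu=1/s$ on $\cP$, while on pairs of experts $\mu$ takes the value
\begin{align*}
  r=\pex^2+\frac{(1-\pex)^2}{s-1}=\frac1s+\frac{s}{s-1}\left(\pex-\frac1s\right)^2.
\end{align*}

The agreement count of a pair and the average agreement rate of the crowd are
\begin{align*}
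  \tau(u,v)=|\{q\in\cQ: l_{uq}=l_{vq}\}|
  \qquad\text{and}\qquad
  p=\frac1m\sum_{q\in\cQ}A_q,
\end{align*}
where $A_q$ is the fraction of the $\binom n2$ pairs that agree on question $q$.
Thus $p$ is random, and $\Ex[p]$ is the average of $\mu$ over all pairs.
For a pair $\{u,v\}$ and a nonempty set $W\subseteq\cW$, put
\begin{align*}
  T(u,v)=\sum_{i=\tau(u,v)}^{m}\binom mi p^i(1-p)^{m-i}
  \qquad\text{and}\qquad
  \theta(W)=\max_{u\in W}\prod_{v\in W\setminus\{u\}}T(u,v),
\end{align*}
where $0^0$ and empty products equal $1$.
An \emph{expert core} is a minimizer of $\theta$.
Our results hold however ties are broken.

\section{Theoretical Results}\label{sec:theoretical}
This section states the two guarantees, which are proved in Appendix~\ref{sec:omitted}.
Logarithms are natural.

The first guarantee is Theorem~2 of Kawase et al.~\cite{KKM2019}.
\begin{theorem}\label{thm:main}
  Let $\epsilon>0$, and assume that $\nex\ge2$ and $m\ge\frac{2n^4\log(n^2/\epsilon)}{(\pex-1/s)^4}$.
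  Then an expert core $W^*$ satisfies $\Pr[W^*\subseteq\cE]\ge1-\epsilon$.
\end{theorem}

The second says that only the two best experts need to be accurate.
\begin{theorem}\label{thm:unequal}
  Modify the model so that each expert $w$ is right with her own probability $p_w>1/s$.
  Then Theorem~\ref{thm:main} remains true, with $\pex$ denoting the second largest entry of $(p_w)_{w\in\cE}$.
\end{theorem}

\section{Conclusion}
We derived the expert core theorem from a first-moment bound and one exponential moment estimate.
The argument works directly with the definition of the core and extends to experts of unequal accuracy.

We have not improved the factor $n^4$ in the number of questions.
It enters the proof only through the margin in~\eqref{eq:gap}, and determining the best possible dependence on $n$ is a natural next step.

\appendix
\section{Omitted Proofs in Section~\ref{sec:theoretical}}\label{sec:omitted}
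We need one standard fact.
If $X$ is a sum of $m$ independent random variables with values in $[-1,1]$, then
\begin{align}
  \Ex\bigl[e^{\lambda X}\bigr]\le e^{\lambda\Ex[X]+m\lambda^2}\qquad(|\lambda|\le1).\label{eq:mgf}
\end{align}
Indeed, $e^z\le1+z+z^2$ for $|z|\le1$, so each summand $Y$ satisfies
$\Ex[e^{\lambda Y}]\le1+\lambda\Ex[Y]+\lambda^2\le e^{\lambda\Ex[Y]+\lambda^2}$, and these bounds multiply.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{mainagain}
  Let $\epsilon>0$, and assume that $\nex\ge2$ and $m\ge\frac{2n^4\log(n^2/\epsilon)}{(\pex-1/s)^4}$.
  Then an expert core $W^*$ satisfies $\Pr[W^*\subseteq\cE]\ge1-\epsilon$.
\end{mainagain}
\begin{proof}
There is nothing to prove if $\cE=\cW$, so assume that a non-expert exists.
Fix two distinct experts $x$ and $y$.
After the answers $\cL$ are given, draw $B$ from the binomial distribution with parameters $m$ and $p$.
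Then $T(u,v)=\Pr[B\ge\tau(u,v)\mid\cL]$ for every pair.

If $W^*$ contains a non-expert $u$, then the minimality of $\theta(W^*)$ gives
\begin{align*}
  T(x,y)=\theta(\{x,y\})\ge\theta(W^*)\ge\prod_{v\in W^*\setminus\{u\}}T(u,v)\ge1-\sum_{v\in W^*\setminus\{u\}}\bigl(1-T(u,v)\bigr),
\end{align*}
where the last step is $\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$.
Hence the nonnegative random variable $T(x,y)+\sum_{\{u,v\}\in\cP}(1-T(u,v))$ is at least $1$ whenever $W^*\not\subseteq\cE$.
By Markov's inequality,
\begin{align}
  \Pr[W^*\not\subseteq\cE]\le\Pr[B\ge\tau(x,y)]+\sum_{\{u,v\}\in\cP}\Pr[B<\tau(u,v)].\label{eq:first}
\end{align}

Now take any pair $\{u,v\}$, and write $\tau=\tau(u,v)$, $\Delta=\mu(u,v)-\Ex[p]$, and $\lambda=\Delta/4$.
The variable $mp-\tau=\sum_{q\in\cQ}(A_q-\mathbf{1}[l_{uq}=l_{vq}])$ has mean $-m\Delta$.
Its summands lie in $[-1,1]$ and are independent, since each involves only the answers to its own question.
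We apply~\eqref{eq:mgf} first to $B$ conditionally on $\cL$, which fixes $p$ and $\tau$, and then to $mp-\tau$.
This gives
\begin{align}
  \Pr[\lambda(B-\tau)\ge0]
  \le\Ex\bigl[e^{\lambda(B-\tau)}\bigr]
  \le e^{m\lambda^2}\,\Ex\bigl[e^{\lambda(mp-\tau)}\bigr]
  \le e^{2m\lambda^2-m\lambda\Delta}
  =e^{-m\Delta^2/8}.\label{eq:tail}
\end{align}

Finally, $\Ex[p]$ is the average of $\binom n2$ values of $\mu$, which lie in $[1/s,r]$ and include both endpoints.
Therefore $\Delta$ is positive for $\{x,y\}$ and negative for each pair in $\cP$, and in both cases
\begin{align}
  |\Delta|\ge\frac{r-1/s}{\binom n2}\ge\frac{2(\pex-1/s)^2}{n^2}.\label{eq:gap}
\end{align}
Since $\lambda$ has the sign of $\Delta$, inequality~\eqref{eq:tail} bounds each of the at most $\binom n2$ terms on the right of~\eqref{eq:first}.
We conclude that
\[
  \Pr[W^*\not\subseteq\cE]\le\binom n2\exp\left(-\frac{m(\pex-1/s)^4}{2n^4}\right)\le\binom n2\frac{\epsilon}{n^2}\le\epsilon.\qedhere
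\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unequal}}
\begin{unequalagain}
  Modify the model so that each expert $w$ is right with her own probability $p_w>1/s$.
  Then Theorem~\ref{thm:main} remains true, with $\pex$ denoting the second largest entry of $(p_w)_{w\in\cE}$.
\end{unequalagain}
\begin{proof}
Put $p_w=1/s$ for each non-expert $w$. Then every pair satisfies
\begin{align*}
  \mu(u,v)=p_up_v+\frac{(1-p_u)(1-p_v)}{s-1}=\frac1s+\frac{s}{s-1}\left(p_u-\frac1s\right)\left(p_v-\frac1s\right).
\end{align*}
Let $x$ and $y$ be the two most accurate experts, and set $r=\mu(x,y)$.
All values of $\mu$ lie in $[1/s,r]$, the value on $\cP$ is $1/s$, and $r-1/s\ge(\pex-1/s)^2$.
Together with the independence of the answers, these are the only properties of the model used in the preceding proof.
\end{proof}

\end{document}
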